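\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\btt}{\tilde{\boldsymbol{\theta}}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\vt}{\boldsymbol{\vartheta}}

\title{A Subspace Proof of Identifiability\\ for the Robust Item Response Theory Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse shift parameters protect ideal point estimates from protest votes, provided that the shifts can be told apart from ideology. The main theorem of \citet{Seo2025} asserts that they can: in their model, the ideal points are identified up to an orthogonal transformation. As printed, that theorem is false, because it omits two rank conditions that its proof uses. We restore these conditions and give a short proof, valid in all dimensions at once, that works with the subspace spanned by the ideal points. The unshifted bills determine this subspace, and the subspace determines the shifts. The proof keeps the original sparsity bounds, covers every parameter value at which the printed claim is true, and also allows different legislators to protest on different bills. A converse gives the exact condition for identifiability under all admissible shifts.
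\end{abstract}

\section{Introduction}

Ideal point models infer the positions of legislators from their roll call votes \citep{Clinton2004}. A legislator who votes with the opposition in order to protest against her own party can look more moderate in such a model than she is. To absorb these votes, \citet{Seo2025} add a sparse matrix of shifts to the Bayesian item response theory (BIRT) model. Each vote then has its own parameter, so identifiability needs proof. Their main theoretical result, stated as their Theorem~2 in one dimension and their Theorem~3 in several, says that the shifts introduce no new ambiguity if they occupy somewhat fewer than half of the rows and columns.

Consider, however, a chamber with two perfectly cohesive parties of equal size. On a given bill, a shift by half of one party in one direction looks exactly like a shift by the other half in the opposite direction, on a bill with different parameters. Both explanations can satisfy the printed assumptions (Example~\ref{ex:tie}). The printed statement therefore cannot be proved as it stands. We prove it under the rank conditions that it tacitly uses, and we show that they are needed.

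Our proof rests on one observation. Normalized ideal points, taken up to an orthogonal transformation, carry the same information as the subspace $V\subset\R^I$ spanned by their coordinate vectors and the constant vector, where $I$ is the number of legislators. The constant vector and the unshifted bills span $V$, so two explanations of the same vote probabilities have the same $V$. The difference of their shifts on any bill is then a sparse vector in $V$, and it must vanish.

The closest earlier work is the argument in Appendices~A.2 and~A.3 of \citet{Seo2025}, the only previous one that we know. We retain its plan of using unshifted bills first and unshifted legislators second. The other ideas that we draw on are classical. Subtracting two sparse explanations, and conversely splitting a sparse vector in half, is the minimum distance argument of coding theory; for real vectors, see \citet{Donoho2003} and \citet[Section~1.4]{Candes2005}. \citet{Xu2012} recover a column space in the presence of corrupted columns, and \citet{Chandrasekaran2011} study the identifiability of low-rank plus sparse decompositions. Conditions that must survive the deletion of rows go back to \citet{Anderson1956} in factor analysis, and \citet{Ashraphijuo2017} use related deletion conditions in robust matrix completion. Our proofs invoke none of these results and need only elementary linear algebra.

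Section~\ref{sec:prelim} recalls the model and the printed claim, and gives counterexamples. Section~\ref{sec:theory} states the identifiability theorem (Theorem~\ref{thm:main}, Section~\ref{sec:ident}) and its converse (Theorem~\ref{thm:exact}, Section~\ref{sec:exact}). For completeness, it also treats the remaining theorem of \citet{Seo2025}, on the spike-and-slab prior (Section~\ref{sec:spike}). Section~\ref{sec:conc} concludes, and Appendix~\ref{app} contains all proofs.

\section{Preliminary: Robust BIRT Model}\label{sec:prelim}

There are $I$ legislators, $J$ bills and $K$ policy dimensions, with $1\le K\le\min(I,J)-1$. The votes $Y_{ij}\in\{0,1\}$ are independent, with
\[
p(Y_{ij}=1)=\Phi(\alpha_j+\bb_j^\top\bt_i+\gamma_{ij}).
\]
Here $\Phi$ is the standard normal distribution function, $\bt_i\in\R^K$ is an ideal point, $\alpha_j\in\R$ and $\bb_j\in\R^K$ are bill parameters, and $\gamma_{ij}\in\R$ is a shift.

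Let $\Theta$ have rows $\bt_i^\top$ and let $X=[\one,\Theta]$, so that $X$ has rows $\btt_i^\top=(1,\bt_i^\top)$. Let $C$ have columns $(\alpha_j,\bb_j^\top)^\top$ and let $\Gamma=(\gamma_{ij})$. A parameter set is a triple $\vt=(X,C,\Gamma)$, and its matrix of linear predictors is $XC+\Gamma$. We call it \emph{normalized} if
\begin{equation}\label{eq:norm}
\Theta^\top\one=\boldsymbol{0},\qquad I^{-1}\Theta^\top\Theta=I_{K\times K}.
\end{equation}
In that case the column space $V$ of $X$ has dimension $K+1$.

Two parameter sets $\vt_1,\vt_2$ are \emph{equivalent} if, for some orthogonal $K\times K$ matrix $O$,
\begin{equation}\label{eq:equiv}
\alpha_{j,1}=\alpha_{j,2},\qquad \bb_{j,1}=O\bb_{j,2},\qquad \bt_{i,1}=O\bt_{i,2}\qquad\text{for all } i,j.
\end{equation}
Equivalent sets have the same $V$ and the same product $XC$. Two sets have \emph{the same likelihood} if they assign the same probability to every $\{y_{ij}\}\in\{0,1\}^{IJ}$.

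Let $\Delta$ be the class of matrices $\Gamma$ with at most $(I-K-1)/2$ nonzero rows and at most $(J-K-1)/2$ nonzero columns. Theorems~2 and~3 of \citet{Seo2025} are the cases $K=1$ and $K\ge2$ of the following statement.

\begin{quote}
\textbf{Printed claim.} Two normalized parameter sets with shifts in $\Delta$ and the same likelihood are equivalent.
\end{quote}

For $K=1$ the two possibilities $O=\pm1$ are their cases (A) and (B). These exclude each other because $\Theta\ne0$. The claim fails in two different ways.

\begin{example}[Tied ideal points]\label{ex:tie}
Let $K=1$ and $I=J=4$, so that $\Delta$ permits one nonzero entry. In both parameter sets, take $\Theta=(1,1,-1,-1)^\top$, and give bills $2,3,4$ the parameters $(\alpha_j,\beta_j)=(0,1)$ and no shifts. For bill~1, the first set has $(\alpha_1,\beta_1)=(0,1)$ and shifts $(2,0,0,0)^\top$. The second has $(\alpha_1,\beta_1)=(1,2)$ and shifts $(0,-2,0,0)^\top$. Both give the predictors $(3,1,-1,-1)^\top$, but their values of $\alpha_1$ differ.
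\end{example}

\begin{example}[Uninformative bills]\label{ex:zero}
Let $K$ be arbitrary and $I\ge K+2$, and take $\Gamma=0$ and all $\bb_j=\boldsymbol{0}$. The likelihood does not involve $\Theta$. The column space of a normalized $\Theta$ can be any $K$-dimensional subspace of $\one^\perp$, and there are infinitely many of these.
\end{example}

\section{Theory}\label{sec:theory}

We first prove the claim with its missing conditions (Section~\ref{sec:ident}), and then show that nothing has been lost by adding them (Section~\ref{sec:exact}).

\subsection{Identifiability}\label{sec:ident}

Given two parameter sets, record where their shifts agree:
\[
\mathcal I_j=\{i:\gamma_{ij,1}=\gamma_{ij,2}\},\qquad
\mathcal J_0=\{j:\gamma_{ij,1}=\gamma_{ij,2}\text{ for all } i\}.
\]
Theorem~\ref{thm:main} is our main result. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\vt_1$ and $\vt_2$ be normalized and have the same likelihood. Assume that
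\begin{itemize}
\item[(a)] the vectors $\bb_{j,1}$, $j\in\mathcal J_0$, span $\R^K$;
\item[(b)] for each $j$, the vectors $\btt_{i,1}$, $i\in\mathcal I_j$, span $\R^{K+1}$.
\end{itemize}
Then $\vt_1$ and $\vt_2$ are equivalent, and $\Gamma_1=\Gamma_2$.
\end{theorem}

If $\Gamma_1,\Gamma_2\in\Delta$, the two matrices together have at most $I-K-1$ nonzero rows and $J-K-1$ nonzero columns. Hence $\mathcal J_0$ and every $\mathcal I_j$ have at least $K+1$ elements, and we obtain the following.

\begin{corollary}\label{cor}
The printed claim holds for every $K\ge1$ if, in one of the two parameter sets, every $K$ of the $\bb_j$ are linearly independent and every $K+1$ of the $\bt_i$ are affinely independent.
\end{corollary}

For $K=1$, the corollary asks for nonzero discriminations and distinct ideal points. Its hypothesis says that finitely many determinants do not vanish, and it is preserved by invertible affine changes of the policy space. It therefore holds with probability one if the parameters are drawn from a density and then normalized. No such requirement is placed on the shifts or on the competing parameter set.

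Conditions (a) and (b) are already used in Appendix~A.3 of \citet{Seo2025}. That argument takes $K$ unshifted bills to have a nonsingular matrix of discriminations, which gives (a). It later takes a system indexed by $\mathcal I_j$ to have only the zero solution, which amounts to (b). Both steps are justified there by counting vectors, but a count does not give a rank.

Even with these steps granted, that argument is longer than ours. It passes through odds ratios, sums over legislators to find some of the intercepts, and builds $O$ by selecting and inverting submatrices. It then verifies that $O$ is orthogonal and carries it through a second computation for the remaining bills. The case $K=1$ has its own proof, with two sign cases. Working with $V$ removes these computations: all intercepts and discriminations are identified together, and $O$ appears only at the end, as a change of orthonormal basis.

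\subsection{Necessity of the Rank Conditions}\label{sec:exact}

Let $\Delta(r,s)$ be the class of matrices with at most $r$ nonzero rows and at most $s$ nonzero columns. If either bound is zero, the class is $\{0\}$. We may therefore take the integers $r,s$ to be both positive or both zero, and $\Delta$ is a class of this form. Theorem~\ref{thm:exact}, proved in Appendix~\ref{app:exact}, says exactly which ideal points and bills are identifiable whatever the shifts may be.

\begin{theorem}\label{thm:exact}
Let $I\ge K+2$, and fix $(X,C)$ satisfying \eqref{eq:norm}. The following statements are equivalent.
\begin{itemize}
\item[(i)] For every $\Gamma_1\in\Delta(r,s)$, each normalized parameter set with shifts in $\Delta(r,s)$ and the same likelihood as $(X,C,\Gamma_1)$ is equivalent to it.
\item[(ii)] The $\bb_j$ span $\R^K$ whenever at most $2s$ bills are deleted, and the $\btt_i$ span $\R^{K+1}$ whenever at most $2r$ legislators are deleted.
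\end{itemize}
\end{theorem}

Statement (ii) requires $2r\le I-K-1$ and $2s\le J-K$. Under these bounds it follows from the hypothesis of Corollary~\ref{cor}. Thus the row bound in $\Delta$ is optimal, while the column bound can be raised to $(J-K)/2$. Moreover, the proof that (ii) implies (i) uses the row bound only to limit each column to $r$ nonzero entries. The protesters may therefore change from bill to bill, and every legislator may protest at some time.

Theorem~\ref{thm:main} also covers every individual parameter set $\vt_1$ at which the printed claim is true, in the sense that it holds against all admissible $\vt_2$. Suppose first that $I\ge K+2$. The $\bb_{j,1}$ must span $\R^K$. Otherwise Theorem~\ref{thm:exact} with $r=s=0$ gives an inequivalent normalized pair with $X_2C_2=X_1C_1$, and we can take $\Gamma_2=\Gamma_1$. In addition, equivalence and equal likelihoods force $\Gamma_2=\Gamma_1$. So (a) and (b) hold against every competitor. In the remaining case $I=K+1$, we have $V_1=V_2=\R^I$ and $\Delta=\{0\}$. The last paragraph of Appendix~\ref{app:main} then proves the claim with no rank condition.

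\subsection{Spike-and-Slab Prior}\label{sec:spike}

Theorem~1 of \citet{Seo2025} concerns the prior on the shifts and is independent of identifiability. Write $\gamma_{ij}=\tau_{ij}\kappa_{ij}$, where $\tau_{ij}\in\{0,1\}$ has prior mean $\pi$ and $\kappa_{ij}$ is normal with variance $\sigma_\gamma^2$. As in their Appendix~A.1, the limit $\sigma_\gamma^2\to\infty$ means that the term $\kappa_{ij}^2/(2\sigma_\gamma^2)$ is dropped from the log posterior.

Let $\omega$ collect the ideal points and bill parameters. Let $F(\omega,\Gamma)$ be the sum of the terms of the log posterior other than the prior on the shifts. The two objectives are
\[
Q_1(\omega,\tau,\kappa)=F(\omega,\tau\circ\kappa)-\log\Bigl(\frac{1-\pi}{\pi}\Bigr)\sum_{i,j}\tau_{ij},
\qquad
Q_2(\omega,\Gamma)=F(\omega,\Gamma)-\frac{\lambda^2}{2}\|\Gamma\|_0,
\]
where $\circ$ is the entrywise product and $\|\Gamma\|_0$ counts nonzero entries. The next result is their theorem. It is essentially Proposition~1 of \citet{Polson2018}, whose argument Appendix~\ref{app:spike} condenses to one identity.

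\begin{proposition}\label{prop}
Let $0<\pi<1/2$ and $\lambda^2=2\log\{(1-\pi)/\pi\}$. If $(\omega,\tau,\kappa)$ maximizes $Q_1$, then $(\omega,\tau\circ\kappa)$ maximizes $Q_2$. If $(\omega,\Gamma)$ maximizes $Q_2$, then $\omega$, $\tau_{ij}=\mathbb I(\gamma_{ij}\ne0)$ and $\kappa=\Gamma$ maximize $Q_1$.
\end{proposition}

\section{Conclusion}\label{sec:conc}

The robust BIRT model is identifiable when the unshifted bills determine the subspace of ideal points and no difference of admissible shifts has a nonzero column in that subspace. Sparsity bounds alone do not guarantee this. Together with the rank conditions of Theorem~\ref{thm:exact} they do, and those conditions cannot be weakened.

These results concern exact vote probabilities. A natural next question is how much of them survives when the probabilities must be estimated from a single roll call matrix, particularly in a polarized chamber where many ideal points are nearly tied.

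\appendix

\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Equal joint distributions have equal marginals, and $\Phi$ is injective, so
\begin{equation}\label{eq:pred}
X_1C_1-X_2C_2=\Gamma_2-\Gamma_1 .
\end{equation}

By (a), $V_1$ is spanned by $\one$ and the columns of $X_1C_1$ indexed by $\mathcal J_0$. By \eqref{eq:pred}, these vectors lie in $V_2$. The dimensions agree, so $V_1=V_2$.

Column $j$ of \eqref{eq:pred} thus lies in $V_1$, say it is $X_1c$. It vanishes on $\mathcal I_j$, so $c=\boldsymbol 0$ by (b). Hence $\Gamma_1=\Gamma_2$ and $X_1C_1=X_2C_2$.

By \eqref{eq:norm}, the columns of $\Theta_1/\sqrt I$ and of $\Theta_2/\sqrt I$ are two orthonormal bases of $V_1\cap\one^\perp$. So $X_2=X_1\operatorname{diag}(1,O)$ with $O$ orthogonal. Cancelling the injective matrix $X_1$ in $X_1C_1=X_2C_2$ gives $C_1=\operatorname{diag}(1,O)\,C_2$. These two identities are \eqref{eq:equiv}.
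\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\begin{proof}
Assume (ii). For $\Gamma_1,\Gamma_2\in\Delta(r,s)$, the set $\mathcal J_0$ omits at most $2s$ bills, and each $\mathcal I_j$ omits at most $2r$ legislators. Theorem~\ref{thm:main} gives (i).

For the converse, call a matrix \emph{short} if it is supported on at most $2r$ entries of one column, or on at most $2s$ entries of one row. Splitting its support in half writes a short matrix as $\Gamma_1-\Gamma_2$ with $\Gamma_1,\Gamma_2\in\Delta(r,s)$. To refute (i), it therefore suffices to find a normalized pair $(X_2,C_2)$, not equivalent to $(X,C)$, such that $X_2C_2-XC$ is short. Below, $e_i$ denotes a standard basis vector.

Suppose that the condition on legislators fails. Then $Xc$ has at most $2r$ nonzero entries for some $c\ne\boldsymbol 0$. Take $X_2=X$ and $C_2=C+ce_1^\top$. The difference $X_2C_2-XC=Xce_1^\top$ is short. It is nonzero, so the pairs are not equivalent.

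Suppose that the condition on bills fails. Then there is $v\ne\boldsymbol 0$ with $v^\top\bb_j\ne0$ for at most $2s$ bills. Since $\dim V<I$, we can choose $i$ with $e_i\notin V$. Put $X'=[\one,\Theta+e_iv^\top]$. A relation $a\one+\Theta b+(v^\top b)e_i=\boldsymbol 0$ forces $v^\top b=0$, and then $a=0$ and $b=\boldsymbol 0$. So $X'$ has full column rank. The Gram--Schmidt process gives $X_2=[\one,\Theta_2]$ satisfying \eqref{eq:norm} with the same column space as $X'$, and we choose $C_2$ with $X_2C_2=X'C$. The difference
\[
X_2C_2-XC=e_i\,(v^\top\bb_1,\ldots,v^\top\bb_J)
\]
is short. The column space of $X_2$ contains $\Theta v+\|v\|^2e_i\notin V$, so the pairs are not equivalent.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{app:spike}

\begin{proof}
Among the factorizations $\gamma_{ij}=\tau_{ij}\kappa_{ij}$, the least value of $\tau_{ij}$ is $\mathbb I(\gamma_{ij}\ne0)$, attained with $\kappa_{ij}=\gamma_{ij}$. Since $\log\{(1-\pi)/\pi\}=\lambda^2/2>0$,
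\[
Q_2(\omega,\Gamma)=\max_{\tau\circ\kappa=\Gamma}Q_1(\omega,\tau,\kappa),
\]
and this factorization attains the maximum. Maximizing over $(\omega,\Gamma)$ gives both assertions.
\end{proof}

\end{document}
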